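# Delay Compensation Without Learning for Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gains of a delay compensator for a reaction-diffusion PDE depend nonlinearly on the reactivity function, and neural operators have been trained to reproduce this dependence. We show that stabilization does not require it, and we determine what is lost by giving it up. For every bounded set of reactivities in $L^2$, every delay bound $\bar D$ and every rate $\sigma$, one finite-dimensional, linear, time-periodic boundary output feedback stabilizes all the plants at rate $\sigma$. Neither the reactivity nor the delay is known to it. The controller uses the unknown plant to evaluate a polynomial approximation of that plant's own gain, one multiplication per trip through the delay. For every bounded open set of reactivities whose largest open-loop growth rate is $\mu_*>0$, the least overshoot of a linear controller is $\exp\exp\big[(\tfrac23(\mu_*+\sigma)+o(1))\bar D\big]$. The least overshoot of a nonlinear controller is $\exp\Theta(\bar D)$, and linear time-invariant controllers fail for long delays.

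## I. Introduction

We construct a single linear feedback for an unstable parabolic PDE in which both a functional coefficient and an arbitrarily long input delay are unknown, and we find the exact growth rate of the best transient that such a feedback can have.

### A. Stabilization of PDEs with delays

Krstic [1] compensated a long boundary input delay in a reaction-diffusion PDE by backstepping. Modal predictors give state feedback [2] and output feedback [3] for the same problem. These designs are computed from the plant's coefficients and delay.

Uncertainty is usually handled by nonlinear feedback. There are adaptive backstepping designs for an unknown reactivity without delay [4] and for an unknown delay [5], and switching designs for general infinite-dimensional plants [6]. For discrete-time finite-dimensional plants, a recent data-driven test certifies one controller for several candidate delays [7].

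### B. Learned gains, and linear periodic control as an alternative

Neural operators that map plant coefficients to backstepping gains were introduced in [8], [9]. Wang, Diagne and Krstić [10], whose paper is our starting point, treated the reaction-diffusion PDE with input delay, where this map is a composition of two nonlinear operators. Adaptive [11] and output-feedback [12] versions exist for the delay-free plant. In each of these works the network receives the coefficient or an estimate of it. This raises the question of what that nonlinear dependence on the plant is needed for.

The closest precedents for our answer are finite-dimensional. Periodic linear control can enlarge robustness margins [13]. Luo and Miller [14] and Miller [15] control compact sets of delay-free plants with linear periodic laws that alternate an estimation phase and a control phase. The idea of evaluating a polynomial in the unknown parameters by probing the plant is theirs. For a known plant, periodic linear control gives an arbitrarily large delay margin [16], which time-invariant control cannot [17]. For large gain and delay margins together, Gaudette and Miller use a mildly nonlinear controller [18].

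Delay is a real obstacle to the probing idea. Consider $\dot x=\mu x+bU(t-D)$ with $\mu>0$, $x(0)=1$, zero input history and unknown $b\in[b_1,b_2]\subset(0,\infty)$, $b_1<b_2$. Under any causal linear feedback,
$$x((m+1)D)=e^{\mu(m+1)D}p(b),$$
where $p$ is a polynomial of degree at most $m$ with $p(0)=1$. Chebyshev's extremal property gives $\max_{[b_1,b_2]}|p|\ge\varrho^m$, where $\varrho=(\sqrt{b_2}-\sqrt{b_1})/(\sqrt{b_2}+\sqrt{b_1})$. Thus no linear feedback stabilizes this one-parameter family uniformly once $\varrho e^{\mu D}>1$.

### C. Contribution of the paper

An unknown reactivity makes the growth rate and the input gain of every mode uncertain, so the example suggests a negative answer. The answer is nevertheless positive. The gain we need is approximated by polynomials of degree $k$ in the plant's transfer function with error $(Ck^{-3/2})^k$ (Theorem 1). This eventually beats the growth of the plant during $k$ trips through any delay. A determinant identity shows that the exponent $3/2$ is optimal.

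For a bounded open set of reactivities in $L^2$ that contains an unstable plant, the results are as follows.

| Output feedback | Least overshoot at rate $\sigma$, as $\bar D\to\infty$ | Result |
|---|---|---|
| linear time-invariant | stabilization is impossible | Proposition 3 |
| linear time-varying | $\exp\exp\big[(\frac23(\mu_*+\sigma)+o(1))\bar D\big]$ | Theorems 2, 3 |
| nonlinear | $\exp\Theta(\bar D)$ | Theorem 2 |

A nonlinear map from plant data to gains is therefore unnecessary for stability, and it removes one exponential from the transient. To our knowledge, both the existence of the linear controller and the doubly exponential law are new.

***Organization of paper.*** Section II describes the plant and a model-based gain. Section III approximates this gain, and Section IV builds the controller. Section V proves the lower bounds, and Section VI concludes.

## II. The Delayed Plant and a Model-Based Gain

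Consider, for $x\in(0,1)$ and $t>0$,
$$u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-D),\qquad Y(t)=u_x(0,t).\tag{1}$$
Only $Y$ is measured. Write $\|\cdot\|$ for the $L^2(0,1)$ norm and set
$$\Phi(t)=\|u(t)\|+\|U\|_{L^\infty(t-D,t)}.$$
The unknown pair $(\lambda,D)$ lies in $\Omega=\Lambda\times(0,\bar D]$, where $\Lambda$ is a set of real functions with $\|\lambda\|\le B$.

Let $A=\partial_x^2+\lambda$ with Dirichlet conditions, and let $\mu_1>\mu_2>\cdots$ be its eigenvalues. We assume that $\mu_*=\sup_\Lambda\mu_1$ is positive, which can be arranged by enlarging $\Lambda$. Fix $\sigma>0$. Unless stated otherwise, constants $c,C>0$ depend only on $B,\mu_*,\sigma$, and not on $\bar D$. A hat denotes the Laplace transform.

Let $\psi(x,s)$ solve $\psi''+\lambda\psi=s\psi$ with $\psi(0)=0$, $\psi'(0)=1$. Put $\Delta(s)=\psi(1,s)$ and $\psi_n=\psi(\cdot,\mu_n)$. We use the following classical facts, which hold uniformly for $\|\lambda\|\le B$ [19, Chs. 1, 2]:
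$$\mu_n=-n^2\pi^2+O(1),\qquad \Delta(s)=\prod_{n\ge1}\frac{s-\mu_n}{n^2\pi^2},\qquad \|\psi_n\|\ge\frac cn,\qquad|\psi_n'(1)|\le C.\tag{2}$$
Expanding $u=\sum_n u_n(t)\psi_n$ gives
$$\dot u_n=\mu_nu_n+\frac{U(t-D)}{\Delta'(\mu_n)},\qquad \frac1{\Delta'(\mu_n)}=-\frac{\psi_n'(1)}{\|\psi_n\|^2}.\tag{3}$$
By (2), the kernel $\sum_ne^{\mu_nt}\psi_n/\Delta'(\mu_n)$ has norm at most $C(1+t^{-3/4})e^{\mu_*t}$. Hence there is $C_0\ge1$ with
$$\|u(t)\|\le C_0e^{\mu_*t}\big(\|u(0)\|+\|U\|_{L^\infty(-D,t-D)}\big).\tag{4}$$
The free output $\sum_nu_n(0)e^{\mu_nt}$ is locally integrable. The transfer function from $U$ to $Y$ is
$$G(s)=e^{-sD}/\Delta(s).$$
By (6) below, its impulse response is continuous and locally bounded, uniformly on $\Omega$.

A *compensator* is a causal map $Y\mapsto U$ on $L^1_{\rm loc}[0,\infty)$. Since $D>0$, the closed loop is solved uniquely by steps. The compensator *has overshoot $M$* if
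$$\Phi(t)\le Me^{-\sigma t}\Phi(0),\qquad t\ge0,\tag{5}$$
for all $(\lambda,D)\in\Omega$, all $u(0)\in L^2$ and all bounded input histories. Let $M_{\rm lin}(\bar D)$ and $M_{\rm all}(\bar D)$ be the infima of $M$ over linear compensators and over all compensators.

Let $a=\int_0^1\lambda\,dx$ be the mean reactivity, and write
$$\Delta(s)=\sum_{j\ge0}d_j(s-a)^j,\qquad \varphi(w)=2we^{-w}\Delta(a+w^2).$$

**Lemma 1 [bounds on the characteristic function].** *For $\operatorname{Re}w\ge1$,*
$$|\varphi(w)-1|\le C(\operatorname{Re}w)^{-3/2}.\tag{6}$$
*For $j\ge1$ and $\eta\ge1$,*
$$d_j=\frac1{2\pi i}\int_{\operatorname{Re}w=\eta}\frac{e^w\varphi(w)}{w^{2j+2}}\,dw,\qquad |d_j|\le \frac{C^j}{(j!)^2}.\tag{7}$$
*For fixed $\zeta\in\mathbb C$, with $p_n=\int_0^1\lambda(x)\cos(2n\pi x)\,dx$, uniformly on $\Lambda$,*
$$2(-1)^{n+1}n^2\pi^2\,\Delta(\zeta-n^2\pi^2)=\zeta-a+p_n+O(1/n).\tag{8}$$

*Proof.* See Appendix A. ∎

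We next define a model-based input that cancels the slow modes. It combines the moment method [20] with the flatness series [21]. Set
$$L=\lceil\bar D\rceil+4,\qquad \bar\rho=\mu_*+2\sigma+1+\log C_0,\qquad I=[-\bar\rho-1,\mu_*].$$
Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-\bar\rho-1]$ and to $1$ on $[-\bar\rho,\infty)$. Fix a smooth function $\theta\ge0$, not identically zero, supported in $[0,1]$, with $|\theta^{(l)}|\le C^{l+1}(l!)^{3/2}$. For $(t,\mu)\in[0,1]\times I$, define the gain
$$W(t,\mu)=\sum_{j\ge1}d_j\,\omega_j(t,\mu),\qquad \omega_j=-\frac{e^{\mu D}}{\hat\theta(\mu)}\sum_{l=0}^{j-1}(\mu-a)^{j-1-l}(\partial_t-a)^l\theta(t).\tag{9}$$
The function $\omega_j$ depends on the plant only through $(a,D)$, and
$$|\omega_j|\le e^{\mu_*\bar D}C^j(j!)^{3/2}.\tag{10}$$
For a state $v=\sum_n v_n\psi_n$, put
$$V^\circ[v](t)=\sum_{\mu_n\in I}\chi(\mu_n)\,v_n\,W(t,\mu_n).$$
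Let $\mathcal BV$ be the state at time $L$ produced from rest by a command $V$ supported in $[0,1]$.

**Lemma 2 [cancellation of the slow modes].** *The series (9) converges uniformly, $\|V^\circ[v]\|_\infty\le Ce^{\mu_*\bar D}\|v\|$, and*
$$\mathcal BV^\circ[v]=-e^{LA}\chi(A)v.\tag{11}$$

*Proof.* The first two claims follow from (7), (10) and the bound $\sum_{\mu_n\in I}|v_n|\le C\|v\|$, which comes from (2). Transforming (9) in $t$ gives
$$\hat W(s,\mu)=-e^{\mu D}\,\frac{\hat\theta(s)}{\hat\theta(\mu)}\,\frac{\Delta(s)-\Delta(\mu)}{s-\mu}.$$
Thus $\hat W(\mu_m,\mu_n)$ is zero for $m\ne n$ and equals $-e^{\mu_nD}\Delta'(\mu_n)$ for $m=n$. By (3), the $m$th coefficient of $\mathcal BV$ is $e^{\mu_m(L-D)}\hat V(\mu_m)/\Delta'(\mu_m)$. This gives (11). ∎

## III. Accuracy of Approximation of the Gain by Polynomials in the Transfer Function

### A. Functions of the delay and of the mean reactivity

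For nonreal $s$, regard $G(s)$ as a function of $(\lambda,D)\in\Omega$. By (2) it is bounded on $\Omega$, locally uniformly in $s$. By Cauchy's estimate it depends continuously on $s$ in the supremum norm.

A *monomial of degree $j$* is a product $G(s_1)\cdots G(s_j)$ with nonreal *nodes* $s_l$. Let $\mathcal P_k$ be the uniform closure of the complex span of the monomials of degree at most $k$. Then $\mathcal P_k\mathcal P_l\subset\mathcal P_{k+l}$.

**Lemma 3 [dependence on $(a,D)$ costs three degrees].** *Let $Q=[-B,B]\times[0,\bar D]$. Every continuous function of $(a,D)\in Q$ belongs to $\mathcal P_3$. If $H:Q\to\mathcal P_m$ is continuous, then the function $(\lambda,D)\mapsto H(a,D)(\lambda,D)$ belongs to $\mathcal P_{m+3}$.*

*Proof.* Let $\Delta_0(s)=e^{\sqrt s}/(2\sqrt s)$. By (6), $\Delta_0(iy)G(iy)-e^{-iyD}\to0$ uniformly on $\Omega$ as $y\to\pm\infty$. Multiply the expressions for $y$ and for $-y-\xi$, and let $y\to\infty$. This gives $e^{i\xi D}\in\mathcal P_2$ for every real $\xi$. Hence $f(D)\in\mathcal P_2$ for every $f\in C[0,\bar D]$, and
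$$f(D)/\Delta(s)=f(D)e^{sD}\,G(s)\in\mathcal P_3\qquad(s\notin\mathbb R).$$

Fix a nonreal $\zeta$. Since $a$ and $p_n$ are real, (8) gives
$$\frac{(-1)^{n+1}}{2n^2\pi^2\Delta(\zeta-n^2\pi^2)}=\frac1{\zeta-a}+O(|p_n|+1/n).$$
By Bessel's inequality, the average of the error over $N<n\le2N$ is $O(N^{-1/2})$, uniformly on $\Lambda$. So $f(D)/(\zeta-a)\in\mathcal P_3$. These functions span a dense subspace of $C(Q)$, which proves the first claim.

For the second claim, approximate $H(q)$ uniformly by $\sum_ih_i(q)H(q_i)$, where $(h_i)$ is a fine continuous partition of unity on $Q$. ∎

### B. Approximation of the gain

**Theorem 1 [superexponential approximation].** *For every $k\ge1$ there are finitely many monomials $P_i$ of degree at most $k$, and plant-independent functions $V_i\in C[0,1]$ and $f_i\in C(I)$, such that on $[0,1]\times I\times\Omega$*
$$\Big|W(t,\mu)-\sum_iV_i(t)f_i(\mu)P_i\Big|\le e^{\mu_*\bar D}\big(Ck^{-3/2}\big)^k.\tag{12}$$

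*Proof.* For $k\le6$ the empty sum suffices, so let $m=k-6\ge1$. Define
$$E(w)=1-\frac1{\varphi(w)}=1-\frac{e^{w+(a+w^2)D}}{2w}\,G(a+w^2).$$
By (6) there is $\eta_0\ge1$ such that $|\varphi|\ge\frac12$ and $|E|\le C\eta^{-3/2}$ on each line $\operatorname{Re}w=\eta\ge\eta_0$. On such a line,
$$\varphi=\sum_{l=0}^mE^l+\varphi E^{m+1}.$$

Fix a nonreal $w$ on the line. If the explicit occurrences of $a$ and $D$ in the last expression for $E$ are frozen, then $\sum_{l\le m}E^l$ lies in $\mathcal P_m$ and depends continuously on the frozen values. Lemma 3 gives $\sum_{l\le m}E(w)^l\in\mathcal P_{m+3}$.

This sum is bounded and continuous in $w$ in the supremum norm. Substituting it for $\varphi$ in (7) therefore produces an element of $\mathcal P_{m+3}$. With $\eta=\eta_0+m+j$ we obtain
$$\operatorname{dist}(d_j,\mathcal P_{m+3})\le Ce^\eta\eta^{-2j-1}\big(C\eta^{-3/2}\big)^{m+1}\le\frac{C^{j+m}}{(j!)^2}\,m^{-3m/2}.$$
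By Lemma 3, $\omega_j(t,\mu)\in\mathcal P_3$. Using (10),
$$\operatorname{dist}(W(t,\mu),\mathcal P_k)\le e^{\mu_*\bar D}C^mm^{-3m/2}\sum_{j\ge1}\frac{C^j}{(j!)^{1/2}}\le e^{\mu_*\bar D}\big(Ck^{-3/2}\big)^k.$$

Finally, $W$ is continuous in $(t,\mu)$ in the supremum norm on $\Omega$. Take a fine partition of unity of product form on $[0,1]\times I$, and replace $W$ on each cell by one finite combination of monomials. This gives (12) with a larger $C$. ∎

## IV. Stabilization under One Linear Feedback

Each period of the controller has three stages: reading the state, evaluating the polynomial in (12), and applying the cancelling input.

### A. Evaluation of polynomials by the plant

**Lemma 4 [reading and multiplying].**

*(a) Let $f$ be bounded and continuous on $(-\infty,\mu_*]$, and let $\delta>0$. There is $g\in C[0,1]$ such that, for every plant in $\Omega$, if $u(1,\cdot)=0$ on $(t-3,t)$ then*
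$$\Big|\sum_nf(\mu_n)u_n(t)-\int_0^1g(\tau)Y(t-\tau)\,d\tau\Big|\le\delta\|u(t-3)\|.$$

*(b) Suppose that $U(\tau)=p(\tau-t)$ on $(t-L+1,t+L)$, where $p\in C_c^\infty(0,1)$. For nonreal $s$, put $Z_s(t)=\sum_nu_n(t)/(s-\mu_n)$. Then*
$$G(s)\hat p(s)=\int_0^Le^{-s\tau}Y(t+\tau)\,d\tau+e^{-sL}Z_s(t+L)-Z_s(t).\tag{13}$$

*Proof.* See Appendix B. ∎

In (b), the boundary input vanishes on $(t-3,t)$ and on $(t+L-3,t+L)$, so (a) applies to both $Z_s$ terms. Thus a fixed linear functional of $Y|_{(t-1,t+L)}$ returns $G(s)\hat p(s)$ with error at most $\delta\sup_{[t-3,t+L]}\|u\|$, for any prescribed $\delta$. We call this operation a *pass*.

**Proposition 1 [the plant evaluates polynomials].** *Let $P_i$ be finitely many monomials of degree at most $k$, let $f_i$ be bounded and continuous on $(-\infty,\mu_*]$, and let $0<\epsilon\le1$. With $J=k$, there is a linear causal feedback on $(0,(J+1)L)$ with the following properties for every plant in $\Omega$. It keeps $U=0$ on $(0,L)$ and $|U|\le\epsilon\Phi(0)$ throughout, and it returns numbers $z_i$ with*
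$$\Big|z_i-P_i\sum_nf_i(\mu_n)u_n(L)\Big|\le\epsilon\Phi(0).\tag{14}$$
*A nonlinear causal feedback achieves the same with $J=1$, whatever $k$ is.*

*Proof.* The sums in (14) are bounded by a fixed multiple of $\Phi(0)$. Write $P_i=\prod_{j\le k_i}G(s_{ij})$. By continuity of $G$, we may perturb the nodes so that they and their conjugates are all distinct.

For each $j$, the map $p\mapsto(\hat p(s_{ij}))_{i:\,k_i\ge j}$ on real functions $p\in C_c^\infty(0,1)$ is then onto, because exponentials with distinct exponents are linearly independent. Let $p_j[\cdot]$ be a real-linear right inverse.

*Linear scheme.* At time $L$, use Lemma 4(a) to read $z_i^0\approx\sum_nf_i(\mu_n)u_n(L)$. For $j=1,\dots,k$, apply the probe
$$U(t)=\alpha\,p_j[z^{j-1}](t-jL),\qquad jL<t<(j+1)L.$$
If $j\le k_i$, let $z_i^j$ be the result of the pass at $s_{ij}$, divided by $\alpha$. Otherwise let $z_i^j=z_i^{j-1}$. Return $z^k$.

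With exact readings, pass $j$ would multiply each active $z_i$ by $G(s_{ij})$. These ideal values are bounded by $Z\Phi(0)$, where $Z$ does not depend on $\alpha$. Choose $\alpha>0$ so that
$$\max_i|z_i|\le Z+1\quad\Longrightarrow\quad\alpha\|p_j[z]\|_\infty\le\epsilon\quad\text{for all }j.$$
Let $r_j\Phi(0)$ be the largest deviation of $z^j$ from its ideal value. While the earlier $r_j$ are at most $1$, we have $|U|\le\epsilon\Phi(0)$. Then (4) gives $\|u\|\le C'\Phi(0)$, with $C'=2C_0e^{\mu_*(k+1)L}$. If $\Gamma\ge1$ bounds all $|G(s_{ij})|$ on $\Omega$, it follows that
$$r_0\le C'\delta,\qquad r_j\le\Gamma r_{j-1}+C'\delta/\alpha.$$
Choosing $\delta$ small, after $\alpha$, closes the induction and gives (14).

*Nonlinear scheme.* Read $z^0$ as before and put $\beta=\max_i|z^0_i|$. If $\beta=0$, return zero. Otherwise make one pass with the probe $\alpha\beta p$, where $\hat p=1$ at all nodes. Divide the results by $\alpha\beta$ and project them onto the disc of radius $\Gamma$. The resulting estimates satisfy
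$$\beta\,|\tilde G(s_{ij})-G(s_{ij})|\le C'\delta\Phi(0)/\alpha.$$
Return $z_i=z_i^0\prod_j\tilde G(s_{ij})$. Products are Lipschitz on polydiscs, so choosing first $\alpha$ and then $\delta$ small proves the claim. ∎

### B. Compensation of the computing time

The input $V^\circ[u(L)]$ becomes available only $JL$ time units after the state is read. The next lemma compensates this lag without using the plant.

**Lemma 5 [plant-independent predictor].** *Let $S,\rho>0$ and $N\in\mathbb N$. There is a real finite sum $\kappa(\mu)=\sum_l\kappa_le^{\mu\tau_l}$, with $0\le\tau_l\le S/N$, such that*
$$\sup_{\mu\le\mu_*}|\kappa(\mu)-e^{\mu S}|\le e^{-\rho S},\qquad \log\sum_l|\kappa_l|\le5N\big((\mu_*+\rho)S+1\big).$$

*Proof.* See Appendix B. ∎

**Proposition 2 [contraction over one period].** *Let $J,N\in\mathbb N$ and $S>0$ satisfy $S=JL+S/N$. Put $T=S+2L$, let $0<\rho\le\bar\rho$, and take $\kappa$ from Lemma 5. Suppose that a feedback does the following for every plant in $\Omega$.*

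1. *It keeps $U=0$ on $(0,L)$ and $|U|\le\epsilon\Phi(0)$ on $(L,(J+1)L)$.*
2. *By time $(J+1)L$ it has computed $V$, supported in $[0,1]$, with $\|V-V^\circ[u(L)]\|_\infty\le\epsilon\Phi(0)$.*
3. *On $((J+1)L,T)$ it applies $U(t)=\sum_l\kappa_lV(t-S-L+\tau_l)$.*

*If*
$$C_0e^{2\mu_*L-\rho S}+3C_0\,\epsilon\,e^{\mu_*T}\le e^{-\sigma T},\tag{15}$$
*then its $T$-periodic repetition has overshoot $M$ with $\log M\le CNS$.*

*Proof.* Each copy of $V$ starts no earlier than $S+L-S/N=(J+1)L$ and ends by $T-L+1$. So step 3 is causal and $\Phi(T)=\|u(T)\|$. By superposition,
$$u(T)=e^{(S+L)A}u(L)+\kappa(A)\mathcal BV+r,$$
where $r$ is the response to the probes. By (4), $\|r\|\le C_0e^{\mu_*T}\epsilon\Phi(0)$. Using (11),
$$u(T)=e^{LA}\big[e^{SA}-\kappa(A)\chi(A)\big]u(L)+\kappa(A)\mathcal B\big(V-V^\circ[u(L)]\big)+r.$$
For $\mu\le\mu_*$,
$$|e^{\mu S}-\kappa\chi|\le(1-\chi)e^{\mu S}+\chi|e^{\mu S}-\kappa|\le e^{-\rho S},\qquad|\kappa|\le2e^{\mu_*S}.$$
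Since $A$ is self-adjoint, (4) now shows that $\Phi(T)$ is at most $\Phi(0)$ times the left side of (15). Hence $\Phi(nT)\le e^{-\sigma nT}\Phi(0)$.

Condition (15) implies $\epsilon\le1$. By Lemma 2 and (4), on $(0,T)$,
$$|U|\le Ce^{2\mu_*L}\Big(1+\sum_l|\kappa_l|\Big)\Phi(0).$$
Lemma 5, (4) and $T\le3S$ give $e^{\sigma T}\sup_{[0,T]}\Phi\le e^{CNS}\Phi(0)$, which proves (5). ∎

### C. The controller

**Theorem 2 [main result: one linear controller for all reactivities and delays].** *For every $\bar D>0$ and $\sigma>0$ there are $T>0$ and bounded $T$-periodic vector functions $g_{\rm in},g_{\rm out}$ such that the finite-dimensional linear controller*
$$\dot z=g_{\rm in}(t)Y(t),\qquad z(nT)=0\quad(n=0,1,\dots),\qquad U(t)=g_{\rm out}(t)^{\mathsf T}z(t)\tag{16}$$
*achieves (5) for all $\lambda\in\Lambda$ and all $D\in(0,\bar D]$, with*
$$T+\log M\le C(1+\bar D)^2\,e^{\frac23(\mu_*+\sigma)\bar D}.\tag{17}$$
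*When nonlinear compensators are allowed,*
$$(\mu_*+\sigma)\bar D\le\log M_{\rm all}(\bar D)\le C(1+\bar D).\tag{18}$$

*Proof.* Take $P_i,V_i,f_i$ from Theorem 1. Apply Proposition 1 to $P_i$ and $\chi f_i$, extended by zero, with a sufficiently small tolerance. Put $V=\operatorname{Re}\sum_iz_iV_i$. By (12), (14) and (4), conditions 1 and 2 of Proposition 2 hold with
$$\epsilon=e^{2\mu_*L}\big(C_1k^{-3/2}\big)^k.$$

*Linear controller.* Take $J=k$, $N=L+1$, $S=k(L+1)$ and $\rho=\sigma+1/L$. The left side of (15), multiplied by $e^{\sigma T}$, is at most
$$C_0e^{2(\mu_*+\sigma)L-k}+3C_0e^{(4\mu_*+2\sigma)L}\Big(C_1k^{-3/2}e^{(\mu_*+\sigma)(L+1)}\Big)^k.$$
Choose $k=\lceil C_2e^{\frac23(\mu_*+\sigma)L}\rceil$. For large $C_2$, independent of $L$, the last bracket is at most $e^{-1}$ and $k\ge(4\mu_*+2\sigma)L+\log(4C_0)$. Then (15) holds, and Proposition 2 gives (17).

Every number computed in a period is the integral of $Y$ against a fixed bounded weight, over a window that closes before the number is used. The input is a linear combination of these numbers with fixed bounded time profiles. Taking their real and imaginary parts as the components of $z$ gives the form (16).

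*Nonlinear controller.* Take $J=1$, $N=2$, $S=2L$ and $\rho=\bar\rho$, so that $T=4L$. By the definition of $\bar\rho$, the first term of (15) is at most $\frac12e^{-\sigma T}$. So is the second when $k$ is large, because $T$ no longer depends on $k$. This proves the upper bound in (18).

For the lower bound, take $D=\bar D$, $u(0)=\psi_1$ and zero history. Then $u(\bar D)=e^{\mu_1\bar D}\psi_1$ under every compensator. ∎

The loop with (16) is also input-to-state stable, with a linear gain, with respect to bounded signals $d$ added to $Y$ and $U$. Indeed, a period consists of finitely many linear steps that are bounded uniformly on $\Omega$. Thus $\Phi((n+1)T)\le e^{-\sigma T}\Phi(nT)+C'\|d\|_\infty$, where $C'$ depends on the controller.

## V. The Cost of Linearity

In this section $\Lambda$ is a bounded open subset of a space $X$, with $\mu_*>0$. Either $X=L^2(0,1)$ and $\nu=\frac12$, or $X=C^r[0,1]$ and $\nu=r+1$. The case $r=2$ corresponds to the bounds on $\lambda,\lambda',\lambda''$ assumed in [10].

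**Lemma 6 [moving finitely many eigenvalues].** *For each $\lambda_0\in\Lambda$ there is $\epsilon_0>0$ with the following property. If $m\ge1$ and $|\delta_n|\le\epsilon_0m^{-\nu}$ for $n\le m$, then some $\lambda\in\Lambda$ has $\mu_n(\lambda)=\mu_n(\lambda_0)+\delta_n$ for $n\le m$ and $\mu_n(\lambda)=\mu_n(\lambda_0)$ for $n>m$.*

*Proof.* See Appendix C. ∎

**Theorem 3 [the doubly exponential law].** *If $X=L^2(0,1)$, then*
$$\lim_{\bar D\to\infty}\frac{\log\log M_{\rm lin}(\bar D)}{\bar D}=\frac23(\mu_*+\sigma).\tag{19}$$
*If $X=C^r[0,1]$, the lower limit is at least $(\mu_*+\sigma)/(r+2)$ and the upper limit is at most $\frac23(\mu_*+\sigma)$. The lower bounds hold even when the delay is known to equal $\bar D$.*

*Proof.* The upper bounds follow from (17). For the lower bounds, fix $\lambda_0\in\Lambda$ with $\mu_1=\mu_1(\lambda_0)>0$. Constants may now depend on $\lambda_0$ and $\Lambda$. Let $D=\bar D$, let $K$ be a linear compensator with overshoot $M$ for this delay, and let $m\ge1$.

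*Step 1: a family of $2^m$ plants.* Put $e_i=\mu_1-\mu_{i+1}(\lambda_0)$. By (2) and the simplicity of the eigenvalues,
$$0<e_i\le Ci^2,\qquad e_j-e_i\ge c(j-i)^2\quad(j>i).$$
Let $\delta=\epsilon_1m^{-\nu}$, where $\epsilon_1$ is small and independent of $m$. In particular, $\delta$ is less than half of every gap $e_{i+1}-e_i$.

For each vertex $x$ of the box $\mathcal Q=\prod_{i=1}^m[e_i,e_i+\delta]$, Lemma 6 and (2) give a plant in $\Lambda$ with leading eigenvalue $\mu_1$ and
$$\Delta_x(s)=(s-\mu_1)R(s)\prod_{i=1}^m(s-\mu_1+x_i),$$
where $R$ does not depend on $x$. Define
$$\mathcal V(x)=\prod_{i<j}(x_j-x_i),\qquad \varepsilon_x=(-1)^{\#\{i:\,x_i=e_i\}},\qquad w_x=\varepsilon_x\mathcal V(x).$$
For any functions $h_1,\dots,h_m$, multilinearity of the determinant gives
$$\sum_x\varepsilon_x\det[h_q(x_i)]_{i,q}=\det\big[h_q(e_i+\delta)-h_q(e_i)\big]_{i,q}.\tag{20}$$

*Step 2: the weights annihilate all degrees below $m$.* Let $0\le j<m$, and let $s_1,\dots,s_j$ have large real parts. Set $\Pi(y)=\prod_{l=1}^j(s_l-\mu_1+y)$, and apply (20) with $h_q(y)=y^{q-1}/\Pi(y)$. Since $\deg\Pi<m$, a nontrivial combination of the $h_q$ is constant. The right side of (20) therefore vanishes, which means that
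$$\sum_xw_x\,G_x(s_1)\cdots G_x(s_j)=0.\tag{21}$$
The functions $G_x$ span a finite-dimensional space, and the point evaluations span its dual. So (21) says that $\sum_xw_xG_x^{\otimes j}=0$. Consequently the weights annihilate every expression that is $j$-linear in $G_x$.

*Step 3: the input has low degree.* Start each plant from its own $\psi_1$, with zero history. The free output is $Y_0=e^{\mu_1t}$ for every $x$. Let $\mathcal G_x$ be the convolution operator with transfer function $G_x$. Then $U_x=K(Y_0+\mathcal G_xU_x)$. Each factor $\mathcal G_x$ delays by $D$, so linearity and causality of $K$ give
$$U_x=\sum_{j=0}^{m-1}(K\mathcal G_x)^jKY_0\qquad\text{on }(0,mD).$$
By Step 2, $\sum_xw_xU_x=0$ on $(0,mD)$.

*Step 4: the leading mode is not cancelled.* By (3), $u_1((m+1)D)=e^{\mu_1(m+1)D}F_x$, where
$$F_x=1+\frac{e^{-\mu_1D}}{R(\mu_1)\prod_ix_i}\int_0^{mD}e^{-\mu_1t}U_x(t)\,dt.$$
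Step 3 and (20), now with $h_q(y)=y^q$, yield
$$\sum_xw_xF_x\prod_ix_i=\sum_xw_x\prod_ix_i=\det\big[(e_i+\delta)^q-e_i^q\big]=m!\int_{\mathcal Q}\mathcal V.$$
The bounds on the $e_i$ give
$$\prod_i(e_i+\delta)\le C^m(m!)^2,\qquad \log\frac{\max_{\mathcal Q}\mathcal V}{\min_{\mathcal Q}\mathcal V}\le\sum_{i<j}\frac{C\delta}{(j-i)^2}\le Cm.$$
There are $2^m$ vertices, so
$$\max_x|F_x|\ge\frac{(c\delta)^m}{m!}\ge\big(c\,m^{-1-\nu}\big)^m.$$

By orthogonality, $\|u(t)\|\ge|u_1(t)|\,\|u(0)\|$. Hence (5) forces
$$M\ge\big(c\,e^{(\mu_1+\sigma)D}m^{-1-\nu}\big)^m\qquad\text{for every }m\ge1.$$
For large $D$, the choice $m=\lfloor(c\,e^{(\mu_1+\sigma)D-1})^{1/(1+\nu)}\rfloor$ gives $\log M\ge m$. The lower limit is therefore at least $(\mu_1+\sigma)/(1+\nu)$. Let $\mu_1(\lambda_0)\uparrow\mu_*$ to finish. ∎

Time variation in (16) cannot be removed. A time-invariant feedback $\alpha(s)\hat U=\beta(s)\hat Y$ can stabilize (1) only if its characteristic function satisfies
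$$\alpha(s)\Delta(s)-e^{-sD}\beta(s)\ne0\qquad(\operatorname{Re}s>0).\tag{22}$$

**Proposition 3 [time-invariant feedback fails].** *For all sufficiently large $D$, no functions $\alpha,\beta$ holomorphic in $\operatorname{Re}s>0$, with $\beta/\alpha$ bounded on some right half-plane, satisfy (22) for every $\lambda\in\Lambda$.*

*Proof.* See Appendix D. The argument adapts the conformal mapping method of [22]. ∎

## VI. Concluding Remarks

A reaction-diffusion PDE with unknown reactivity and unknown input delay can be stabilized at any rate by one linear controller, designed from bounds on the two unknowns alone. The gain admits polynomial approximations that improve faster than the plant grows while it evaluates them. Theorem 3 shows that the resulting doubly exponential transient is shared by all linear controllers. Evaluating a nonlinear map inside the controller, which is the task that neural operators perform, reduces it to a single exponential.

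These results describe what is achievable, and (16) is not offered as a practical design. Its reading weights come from a density argument, and we have not bounded its order or its noise gain, both of which we expect to be very large. The lower bounds concern the measurement $u_x(0,t)$. The optimal overshoot under full-state measurement, and the exact exponent for the classes $C^r$, remain open.

## Appendix A: Proof of Lemma 1

Let $p=\lambda-a$, so that $\int_0^1p=0$ and $\|p\|\le B$. Variation of constants shows that $F(x)=2we^{-wx}\psi(x,a+w^2)$ satisfies
$$F(x)=1-e^{-2wx}-\frac1{2w}\int_0^x\big(1-e^{-2w(x-y)}\big)p(y)F(y)\,dy.$$
For $\operatorname{Re}w\ge0$ and $|w|\ge1$, Gronwall's inequality gives $|F|\le2e^B$. Iterating once and using $\int_0^1p=0$,
$$\varphi(w)=F(1)=1-e^{-2w}+\frac1{2w}\int_0^1\big(e^{-2wy}+e^{-2w(1-y)}\big)p(y)\,dy+O(|w|^{-2}).$$
By Cauchy–Schwarz, the integral is at most $B(\operatorname{Re}w)^{-1/2}$ in modulus. This proves (6).

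The function $w\Delta(a+w^2)=\frac12e^w\varphi(w)$ is odd, entire and bounded on vertical strips. Its quotient by $w^{2j+2}$ has residue $d_j$ at zero. Move the contour to the two lines $\operatorname{Re}w=\pm\eta$. They contribute equally by oddness, which gives the formula in (7). It implies $|d_j|\le Ce^\eta\eta^{-2j-1}$, and $\eta=j$ gives the stated bound.

For (8), write $\zeta-n^2\pi^2-a=-z^2$, with $z=n\pi-(\zeta-a)/(2n\pi)+O(n^{-3})$. One iteration of the integral equation for $\psi$, again using $\int_0^1p=0$, gives
$$\Delta(a-z^2)=\frac{\sin z}z-\frac1{2z^2}\int_0^1\cos\big(z(1-2y)\big)p(y)\,dy+O(n^{-3}).$$
Here $\sin z=(-1)^{n+1}(\zeta-a)/(2n\pi)+O(n^{-3})$, and the integral equals $(-1)^np_n+O(1/n)$. This proves (8). ∎

## Appendix B: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** (a) For $\tau\in[0,1]$ we have $Y(t-\tau)=\sum_nu_n(t)e^{-\mu_n\tau}$, and $u_n(t)=e^{3\mu_n}u_n(t-3)$. The error is therefore at most
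$$\sup_{\mu\le\mu_*}e^{2\mu}|f(\mu)-\hat g(\mu)|\cdot\sum_ne^{\mu_n}|u_n(t-3)|.$$
By (2), the sum is at most $C\|u(t-3)\|$.

It remains to show that the functions $e^{2\mu}\hat g(\mu)$ are dense in $C_0((-\infty,\mu_*])$. A finite measure $\mathfrak m$ that annihilates them satisfies $\int e^{\mu\tau}d\mathfrak m(\mu)=0$ for $\tau\in[1,2]$. By analyticity this holds for all $\tau>0$. The Stone–Weierstrass theorem then gives $\mathfrak m=0$.

(b) Continue the input by zero after time $t+L$. For large $\operatorname{Re}s$, the Laplace transform of $Y(t+\cdot)$ is $Z_s(t)+G(s)\hat p(s)$. Splitting the integral at $L$ shows that it also equals
$$\int_0^Le^{-s\tau}Y(t+\tau)\,d\tau+e^{-sL}Z_s(t+L).$$
The coefficients $u_n(t)$ and $u_n(t+L)$ are absolutely summable, since each of these times follows three units of free evolution. Both expressions are thus holomorphic off the spectrum, and (13) follows by continuation. ∎

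**Proof of Lemma 5.** We use the approximation of monomials due to Newman and Rivlin [23], in the probabilistic form of [24]. Let $R_n$ be a sum of $n$ independent uniform signs, and let $\mathsf T_j$ be the Chebyshev polynomials. Then $y^n=\mathbb E\,\mathsf T_{|R_n|}(y)$ on $[-1,1]$.

Discarding the terms with $|R_n|>d$ leaves a polynomial $q$ of degree at most $d$. By Hoeffding's inequality, $|y^n-q(y)|\le2e^{-d^2/(2n)}$. By the Chebyshev recurrence, the absolute values of the coefficients of $q$ sum to at most $3^d$.

Take $d=\lceil2N((\mu_*+\rho)S+1)\rceil$ and $n=Nd$, and set
$$\kappa(\mu)=e^{\mu_*S}\,q\big(e^{(\mu-\mu_*)S/n}\big).$$
Then $\tau_l=lS/n\le S/N$. The error is at most $2e^{\mu_*S-d/(2N)}\le e^{-\rho S}$, and $\sum_l|\kappa_l|\le e^{\mu_*S}3^d$. ∎

## Appendix C: Proof of Lemma 6

The vector fields used here come from inverse spectral theory [19]. Let $\phi_n$ solve $\phi''+\lambda\phi=\mu_n\phi$ with $\phi(0)=1$, $\phi'(0)=0$. Put $\Xi_n(\lambda)=-2(\psi_n\phi_n)'$. This is a real-analytic map $X\to X$.

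The derivative of $\mu_j$ in a direction $h$ is $d\mu_j[h]=\int_0^1h\psi_j^2/\|\psi_j\|^2$. Write $[f,g]=fg'-f'g$. Integration by parts gives
$$\int_0^1\Xi_n\psi_j^2=-\int_0^1\big(\psi_j\phi_n[\psi_j,\psi_n]+\psi_j\psi_n[\psi_j,\phi_n]\big).$$
For $j\ne n$, the integrand is the derivative of $[\psi_j,\psi_n][\psi_j,\phi_n]/(\mu_n-\mu_j)$, which vanishes at both endpoints. For $j=n$, the integrand is $-\psi_n^2$. Thus $d\mu_j[\Xi_n]$ equals $1$ if $j=n$ and $0$ otherwise.

On bounded sets of $L^2$, the basic estimates of [19, Ch. 1] give, uniformly in $x$,
$$n\pi\psi_n=\sin n\pi x+O(1/n),\qquad \psi_n'=\cos n\pi x+O(1/n),$$
$$\phi_n=\cos n\pi x+O(1/n),\qquad \phi_n'=-n\pi\sin n\pi x+O(1).$$
Hence $\Xi_n=-2\cos2n\pi x+O(1/n)$. On bounded sets of $C^r$, differentiating the equations for $\psi_n$ and $\phi_n$ gives $\|\Xi_n\|_{C^r}\le Cn^r$. Using orthogonality of the cosines in the first case and the triangle inequality in the second,
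$$\Big\|\sum_{n\le m}\delta_n\Xi_n(\lambda)\Big\|_X\le Cm^\nu\max_n|\delta_n|\le C\epsilon_0.$$
For small $\epsilon_0$, the solution of $d\lambda/d\tau=\sum_{n\le m}\delta_n\Xi_n(\lambda)$ starting at $\lambda_0$ exists up to $\tau=1$ and stays in a ball contained in $\Lambda$. Its endpoint has the required eigenvalues. ∎

## Appendix D: Proof of Proposition 3

By Lemma 6, $\Lambda$ contains plants with $\Delta(s)=(s-\mu)R(s)$, for a fixed $R$ and all $\mu$ in an interval $[\mu_-,\mu_+]\subset(0,\infty)$ with $\mu_-<\mu_+$. Suppose that (22) holds, and call its left side $H_\mu(s)$.

Since $H_\mu$ is affine in $\mu$ and never zero, $H_{\mu_-}/H_{\mu_+}$ omits $(-\infty,0]$. Let $\Psi(z)=(\sqrt z-1)/(\sqrt z+1)$, and define
$$g=\Psi\Big(\frac{H_{\mu_-}}{H_{\mu_+}}\Big),\qquad g_0=\Psi\Big(\frac{s-\mu_-}{s-\mu_+}\Big).$$
These functions are holomorphic and bounded by $1$ on $\operatorname{Re}s>0$ and on $\operatorname{Re}s>\mu_+$, respectively.

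Far to the right, $1/R$ is bounded by (6), so $H_\mu/(\alpha R)=s-\mu+O(e^{-D\operatorname{Re}s})$. Therefore $e^{sD}(g-g_0)$ is bounded on $\operatorname{Re}s>\mu_+$. The Phragmén–Lindelöf principle gives
$$|g(s)-g_0(s)|\le2e^{-D(\operatorname{Re}s-\mu_+)}.$$
If such controllers existed along a sequence $D\to\infty$, Montel's theorem would extend $g_0$ holomorphically to $\operatorname{Re}s>0$. This is impossible, because $g_0'$ is unbounded as $s\downarrow\mu_+$. ∎
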